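# Short Regularization Paths: A Smoothed Analysis of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft-margin support vector machine can be solved exactly for all regularization parameters by tracking the training points as they enter and leave the margin. Hastie et al. (2004) conjectured from experiments that the number of such moves is a small multiple of the size of the smaller class, but Gärtner et al. (2012) showed that it is exponential in the worst case. We prove that noise in the features restores nearly linear behavior. Take $n$ arbitrarily labeled points in the unit ball of any dimension, and perturb them by Gaussian noise of standard deviation $\sigma\le 1$. The expected number of moves is then $O(n\sigma^{-1}\log(n/\sigma))$. Up to further logarithms, the leading factor $n$ can be replaced by the size of the smaller class plus the dimension. To our knowledge, no polynomial bound was previously known. We also show that Gaussianity alone is not enough: an ill-conditioned covariance can force $\Omega(n^{3/2})$ moves.

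## 1 Introduction

Training a support vector machine (SVM) requires choosing a regularization parameter. Hastie et al. (2004) showed that there is no need to search over a grid. The dual solution is piecewise linear in the parameter, and it changes direction only when a training point arrives at or departs from the margin. The whole path can therefore be computed with one linear-algebra update per move. Based on their experiments, they suggested that the number of moves is a small multiple of $\min(n_+,n_-)$, where $n_\pm$ are the class sizes. This would make the entire path about as cheap as a single fit.

As a worst-case statement, the conjecture is false: Gärtner et al. (2012) constructed linear SVMs whose paths have exponentially many pieces. One response is to settle for an approximate path (Giesen et al., 2012), but this does not explain why exact paths are short in practice. The standard framework for such an explanation is smoothed analysis (Spielman and Teng, 2004), in which an adversary chooses the data and nature then adds a little noise.

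For the Lasso, whose path is also exponential in the worst case (Mairal and Yu, 2012), Li and Singer (2018) proved a polynomial smoothed bound and named the SVM as a next target. Sharma (2026) bounds the expected length of the Lasso path by conditioning on all columns but one and counting Gaussian zero crossings. The known equivalence between the two methods (Jaggi, 2014) concerns the hard-margin and squared-hinge SVMs, and does not transfer these results to the hinge loss.

The hinge loss has a difficulty of its own. An inactive Lasso feature has no effect on the solution, so its noise is independent of the path it is about to join. The same holds for an SVM point on the correct side of the margin. A point that violates the margin, however, carries the largest possible weight, and the path depends on its noise.

In this paper, we bound the smoothed length of the linear SVM path, including the unpenalized intercept. We prove the conjecture of Hastie et al. up to logarithms when the signal-to-noise ratio is bounded and the dimension is at most of the order of the smaller class size. A bound nearly linear in $n$ holds in every dimension. To handle violating points, we parametrize the path by the total dual weight. In that parametrization, displacing one point can be cancelled exactly by translating its class. This reduces the problem to bounding how far the separating hyperplane turns and how densely the data lie around the margin.

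## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $t_+=\max(t,0)$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $H=\varphi/(1-\Phi)$. The standard basis vectors are $e_i$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

**Data model.** The labels $y_1,\dots,y_n\in\{\pm1\}$ are arbitrary, with nonempty classes $I_+$ and $I_-$. The features are independent, with

$$x_i\sim N(\mu_i,\sigma^2I_d),\tag{1}$$

where the centers $\mu_i\in\mathbb R^d$ are arbitrary. We set

$$\rho=\frac{\max_i\|\mu_i\|}{\sigma},\qquad n_0=\min(|I_+|,|I_-|),\qquad m=\min(n,\,n_0+d),\qquad \Lambda=\log\frac{en}{m}.$$

The matrices $X$ and $Z$ have rows $x_i$ and $z_i=y_ix_i$.

**The regularization path.** For $\lambda>0$, the SVM and its dual are

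$$\min_{w,b}\ \sum_i\big(1-y_i(\langle w,x_i\rangle+b)\big)_++\frac\lambda2\|w\|^2,\qquad \max_{a\in[0,1]^n,\ \langle a,y\rangle=0}\ \sum_ia_i-\frac{\|Z^\top a\|^2}{2\lambda},\tag{2}$$

and their solutions satisfy $\lambda w=Z^\top a$. The dual solution divides the points into

$$L=\{i:a_i=1\},\qquad E=\{i:0<a_i<1\},\qquad R=\{i:a_i=0\}.$$

These are the points to the left of, at, and to the right of the elbow of the hinge loss.

If $w=0$ for one $\lambda$, then $w=0$ for all $\lambda$, and we set $N=0$. Otherwise the dual solution is almost surely unique, and the partition is piecewise constant in $\lambda$ (Appendix B.1). A *move* is a change in the set containing one point, from one open interval of constancy to the next. We write $N$ for the total number of moves over $\lambda\in(0,\infty)$. The dual path has at most $N+1$ linear pieces.

## 3 Counting Moves along the Path

### 3.1 Main Bound

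**Theorem 1.** *Under the model (1), for every $n$ and $d$,*

$$\mathbb E N\ \lesssim\ (1+\rho)\;m\,\log^{3/2}\!\Big(\frac{en}{m}\Big)\,\log\big(n(1+\rho)\big).$$

*In particular, $\mathbb EN\lesssim n(1+\rho)\log(n(1+\rho))$, regardless of the dimension.*

The rest of this section derives the theorem from three propositions, which are proved in Appendix B. Rescaling the data only rescales $\lambda$. We therefore take $\sigma=1$ and write $z_i=y_i\mu_i+G_i$, where $G$ is an $n\times d$ standard Gaussian matrix.

### 3.2 From Moves to Turning

We use the description of the SVM by reduced convex hulls (Bennett and Bredensteiner, 2000; Crisp and Burges, 2000), which underlies the $\nu$-SVM (Schölkopf et al., 2000; Chang and Lin, 2001). For $0\le\nu\le n_0$, let

$$A_\nu=\Big\{a\in[0,1]^n:\sum_{i\in I_+}a_i=\sum_{i\in I_-}a_i=\nu\Big\},\qquad a(\nu)\in\arg\min_{a\in A_\nu}\|Z^\top a\|.\tag{3}$$

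Put $g=Z^\top a(\nu)$ and $\gamma=\|g\|$. The function $\gamma$ is convex and $\gamma(0)=0$, so $J=\{\nu:\gamma(\nu)>0\}$ is an interval. On $J$, let $\theta=g/\gamma$, the unit normal of the classifier. Primes denote derivatives in $\nu$. The path of (2) is a monotone reparametrization of part of the path $a(\nu)$.

If $\nu\in J$ is not an integer, then $E$ meets both classes. Let $\bar z_c$ be the average of $z_j$ over $E\cap I_c$, and define

$$h_i=\langle z_i-\bar z_{y_i},\theta\rangle=\langle G_i,\theta\rangle-t_i,\qquad t_i=\langle\bar z_{y_i}-y_i\mu_i,\theta\rangle.$$

Thus $h_i$ is the signed distance of point $i$ from its margin. We control the density of points at the margin by

$$Q(\nu)=2\sum_{i\in R}H(t_i)+\min_{\kappa\in\mathbb R}\sum_{i\in L\cup E}\big|\langle G_i,\theta\rangle-\kappa a_i\big|.$$

**Proposition 1.** $\displaystyle\ \mathbb EN\le4m+2(1+6\rho)\,\mathbb E\int_J\|\theta'\|\,Q\,d\nu.$

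*Proof sketch.* As $\nu$ grows, the net flow of points is in the direction $R\to E\to L$, and it accounts for at most $4m$ moves. It therefore suffices to count moves in the opposite direction. Their rate is the density of $h_i$ at zero times the positive part of $h_i'$. The noise along $\theta'$ shows that this positive part is at most $(1+6\rho)\|\theta'\|$ on average, because the remaining drift always has the favorable sign. The noise along $\theta$, together with a compensating translation of the class, bounds the density. ∎

The next result bounds the total turning $T=\int_J\|\theta'\|\,d\nu$. It rests on the identity $\|\theta'\|^2=\gamma''/\gamma$, which holds on every linear piece.

**Proposition 2.** *We have $\mathbb ET\lesssim\log(n(1+\rho))$, and $T\le\pi e^{4m\Lambda}$ almost surely.*

### 3.3 The Density at the Margin

The number $\Phi(t_i)$ is the probability that a fresh copy of point $i$ violates the margin, so bounding $Q$ is largely a question about generalization. At most $n_0+d$ training points of each class lie on or beyond the margin, and we need an expected count of comparable size. An additive deviation of order $\sqrt{nd}$ would be too large for unbalanced classes.

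We use instead a bound that improves when the training error is small, known as an optimistic rate (Vapnik and Chervonenkis, 1974; Srebro et al., 2010). Such bounds hold at all points of a regularization path simultaneously, a feature that Zhou et al. (2021) use for ridge regression. When $d$ is large, we use the fact that high-dimensional noise adds nearly a multiple of the identity to the Gram matrix, as in the analysis of benign overfitting (Bartlett et al., 2020). The parameter $\kappa$ absorbs this multiple.

**Proposition 3.** *Let $Q^*$ be the supremum of $Q(\nu)$ over non-integer $\nu\in J$, or zero if $J$ is empty. Then $\mathbb E(Q^*)^2\lesssim n^2$. With probability at least $1-e^{-10m\Lambda}$, we have $Q^*\lesssim m\Lambda^{3/2}$.*

*Proof of Theorem 1.* Split the expectation according to the event in Proposition 3, and apply Cauchy–Schwarz on its complement:

$$\mathbb E[TQ^*]\lesssim m\Lambda^{3/2}\,\mathbb ET+e^{4m\Lambda}\cdot n\cdot e^{-5m\Lambda}.$$

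The last term is at most $1$, since $m\Lambda\ge\log n$. Propositions 1 and 2 now give the first claim. The second follows from $m\Lambda^{3/2}\lesssim n$. ∎

## 4 Applications

### 4.1 Smoothed Complexity

Taking $\rho\le1/\sigma$ in Theorem 1 gives the following.

**Corollary 1.** *For any labeled points in the unit ball of $\mathbb R^d$, perturbed by independent $N(0,\sigma^2I_d)$ noise with $\sigma\le1$,*

$$\mathbb EN\lesssim\frac n\sigma\log\frac n\sigma.$$

In particular, inverse-polynomial noise turns the exponential examples of Gärtner et al. (2012), scaled to the unit ball, into instances of polynomial expected length. Since our proof counts the moves of (3), the same bound holds for the $\nu$-SVM over the range where its solution is nonzero.

### 4.2 Gaussian Mixtures

By conditioning, Theorem 1 also applies to random centers and labels that are independent of the noise.

**Corollary 2.** *Suppose that, given the labels, each class is sampled from an arbitrary mixture of distributions $N(\mu,\sigma^2I_d)$ with $\|\mu\|\lesssim\sigma$. Then $\mathbb EN\lesssim n\log n$ for every $d$. If $d\lesssim n_0$, then also $\mathbb EN\lesssim n_0\log^{5/2}n$.*

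The second bound is the conjecture of Hastie et al. (2004), up to logarithms: the majority class enters only through $\log n$. Neither bound requires the data to be separable or to be far from the separability threshold.

## 5 Lower Bounds

Linear growth cannot be avoided. If the data are separable, as they almost surely are when $d\ge n$, then $L$ is empty for small $\lambda$. For large $\lambda$, it contains the whole smaller class. Hence $N\ge n_0$, and the first bound of Corollary 2 is tight up to one logarithm for balanced classes.

One might hope for the same bound under every Gaussian distribution. This fails even when the labels carry no signal.

**Theorem 2.** *For all sufficiently large even $n$ and $d=\lfloor n/4\rfloor$, there is a positive definite $\Sigma$ with the following property. If $x_1,\dots,x_n$ are independent $N(0,\Sigma)$ vectors and the classes are balanced, then $\mathbb EN\gtrsim n^{3/2}$.*

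The proof is in Appendix C. When the eigenvalues of $\Sigma$ are widely separated, the path fits the principal components one at a time. Each new component makes order $\sqrt n$ points cross the margin.

## 6 Discussion

Under isotropic feature noise, the exact SVM path has nearly linear expected length, and the bound depends mainly on the smaller class and the dimension. We do not know whether the logarithms are necessary, or whether the dependence $1/\sigma$ is optimal. Theorem 2 also raises the question of the largest expected length over all Gaussian covariances. Finally, a kernel SVM is covered only if the noise is added to a finite-dimensional feature representation. Noise added before a nonlinear feature map falls outside our analysis.

## Appendix A Preliminaries

We use the Mills ratio bound $H(t)\le1+t_+$ and the following consequence of Gordon's comparison inequality.

**Lemma 1** (Davidson and Szarek, 2001, Theorem II.13). *Let $W$ be a $k\times l$ standard Gaussian matrix, and let $t\ge0$. Each of the inequalities*

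$$\|W\|\le\sqrt l+\sqrt k+t,\qquad\lambda_{\min}(WW^\top)^{1/2}\ge\sqrt l-\sqrt k-t$$

*holds with probability at least $1-e^{-t^2/2}$.*

We need the classical optimistic rate for points that are not identically distributed, so we include its proof.

**Lemma 2.** *Let $d<m\le n$ and $K\ge8m$, and take at most $n$ independent random points $z_i\in\mathbb R^d$. With probability at least $1-2(2en/m)^me^{-K/16}$, every closed halfspace $\mathcal H$ containing at most $m$ of the points satisfies $\sum_i\Pr(z_i\in\mathcal H)\le K$.*

*Proof.* Suppose some halfspace violates the claim. By Chebyshev's inequality, it contains at least $K/2$ points of an independent copy $(z_i')$ with probability at least $1/2$.

Now condition on the unordered pairs $\{z_i,z_i'\}$. By Sauer's lemma, halfspaces select at most $(2en/m)^m$ subsets of these points. Fix such a subset, of size $M\ge K/2\ge4m$. Its number of original points has mean $M/2$ and is a constant plus a sum of at most $M$ independent fair bits. By Hoeffding's inequality, this number is at most $M/4$ with probability at most $e^{-M/8}\le e^{-K/16}$. A union bound finishes the proof. ∎

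## Appendix B Proofs for Section 3

### B.1 Structure of the Path

Almost surely, the data are in general position in the following sense. For any $S_\pm\subseteq I_\pm$, the differences of points within $S_+$ and within $S_-$ together span a space of dimension $\min\{d,\sum_c(|S_c|-1)_+\}$.

**Uniqueness.** The vector $g$ is the unique point of smallest norm in the convex set $Z^\top A_\nu$. A vector $a\in A_\nu$ is optimal in (3) exactly when there are thresholds $\tau_\pm$ such that

$$a_i>0\ \Rightarrow\ \langle z_i,Z^\top a\rangle\le\tau_{y_i},\qquad a_i<1\ \Rightarrow\ \langle z_i,Z^\top a\rangle\ge\tau_{y_i}.\tag{4}$$

These thresholds are Lagrange multipliers, so the same ones work for all optimal $a$.

Let $\nu\in J$, and let $S_c$ be the set of points of class $c$ that lie at their threshold. Their within-class differences are orthogonal to $g\ne0$. By general position, $|S_+|+|S_-|\le d+1$, and $Z^\top$ is injective on vectors supported on $S_+\cup S_-$ with zero class sums. Hence $a(\nu)$ is unique, and it is continuous on $J$ by the maximum theorem. Moreover,

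$$|E|\le d+1,\qquad|L\cup E|\le\min(n,\,2n_0+d+1)\le2m.\tag{5}$$

**Cells.** A *cell* is a partition $\mathcal C=(L,E,R)$ that satisfies (5) and in which $E$ meets both classes. There are at most $(2en/m)^{2m}\le e^{4m\Lambda}$ cells.

The *candidate* of $\mathcal C$ at $\nu$ is the minimizer of $\|Z^\top a\|$ over the affine space

$$\mathcal A_{\mathcal C}(\nu)=\{a:\ a=1\text{ on }L,\ a=0\text{ on }R,\ \text{both class sums equal }\nu\}.$$

It is unique by general position, and it is affine in $\nu$. Let $P$ be the projection onto the orthogonal complement of the within-class differences in $E$. For the candidate,

$$g=P\Big(\sum_{j\in L}z_j+\sum_c\big(\nu-|L\cap I_c|\big)\bar z_c\Big),\qquad g'=P(\bar z_++\bar z_-).\tag{6}$$

When $g\ne0$, differentiating gives

$$\theta'=\frac{g'-\langle g',\theta\rangle\theta}{\gamma},\qquad\gamma''=\langle g',\theta'\rangle=\gamma\|\theta'\|^2.\tag{7}$$

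In particular, $\theta$ and $\theta'$ are orthogonal vectors in the range of $P$.

By (4), the path is in $\mathcal C$ at a non-integer $\nu$ exactly when the candidate satisfies

$$g\ne0,\qquad0<a_j<1\text{ on }E,\qquad h_j\le0\text{ on }L,\qquad h_j\ge0\text{ on }R.\tag{8}$$

Write $1_{\mathcal C}$ for the indicator of this event. Since $a_j$ and $\gamma h_j$ are affine in $\nu$, each cell is occupied on a single interval, apart from integer points. The path thus has at most $e^{4m\Lambda}$ linear pieces.

Order the three states as $R<E<L$. Call a move between consecutive pieces *backward* if the state decreases as $\nu$ increases, and let $B$ be the number of backward moves.

**Lemma 3.** *Almost surely, no backward move occurs at an integer $\nu$, and $N\le4m+2B$.*

*Proof.* Fix an integer $\nu\ge1$, a cell, and a point $i\in E$ whose class has another point in $E$. Add the same vector $v$ to every $z_j$. The candidate then minimizes $\|Z^\top a+2\nu v\|$, so it is an affine function of $v$ whose range is all of $\mathcal A_{\mathcal C}(\nu)$. Its $i$th coordinate is not constant. The average of the $G_j$ is Gaussian and independent of their differences, so this coordinate almost surely avoids $\{0,1\}$.

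Consequently, if $a_i$ is fractional on a piece and lies in $\{0,1\}$ at an integer endpoint, it is the only fractional coordinate of its class on that piece. Its slope there is $+1$. Every state is therefore nondecreasing through every integer, including its value at the integer itself.

Next, suppose $w\neq0$. A dual solution of (2) solves (3) for its own class sum $\nu(\lambda)\in J$. This sum is determined by $w$ and the optimal value, so the dual solution is unique. It maximizes $\lambda\sum_ia_i-\|Z^\top a\|^2/2$, and comparing two values of $\lambda$ shows that $\nu(\lambda)$ is nondecreasing.

If $\nu(\lambda)$ is not an integer, the margin equalities on $E$ give $2\lambda=\langle\bar z_++\bar z_-,g\rangle$. So $\nu(\lambda)$ can be constant on an interval only at an integer value. It follows that $N$ is at most the number of moves between pieces of the $\nu$-path, plus those at its right endpoint. By (5), forward moves outnumber backward moves by at most $4m$. ∎

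### B.2 Proof of Proposition 1

In the next two lemmas, fix a non-integer $\nu$, a cell $\mathcal C$, and a point $i\notin E$. All quantities are computed from the candidate of $\mathcal C$.

**Lemma 4** (Speed). *For every $\varepsilon>0$,*

$$\mathbb E\big[1_{\mathcal C}1_{\{|h_i|\le\varepsilon\}}(h_i')_+\big]\le(1+6\rho)\,\mathbb E\big[1_{\mathcal C}1_{\{|h_i|\le\varepsilon\}}\|\theta'\|\big].$$

*Proof.* Put $k=|E|$, $\ell=|L|$ and $\Delta=\sum_{j\in L}y_j$, and let $\bar y$ be the average label in $E$. Clearly $|\Delta|\le\ell$. Since $\sum_{j\in E}a_jy_j=-\Delta$, we may also assume $|\Delta|\le k$, as otherwise $1_{\mathcal C}=0$.

Let $V\subseteq\mathbb R^n$ be the space of vectors that are constant on $E$, and define

$$f=\sum_{j\in L}y_je_j-\frac\Delta k\mathbf 1_E\in V,\qquad U=V\cap f^\perp,\qquad r=y_i\Big(e_i-\frac{\mathbf 1_{E\cap I_{y_i}}}{|E\cap I_{y_i}|}\Big).$$

If $L$ is empty, then $f=0$ and terms involving $f$ should be omitted. We have $h_i'=\langle r,X\theta'\rangle$, and

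$$\|f\|^2=\ell+\frac{\Delta^2}k,\qquad\langle r,f\rangle=1_{\{i\in L\}}+\frac{y_i\Delta}k,\qquad I-\Pi_U=(I-\Pi_V)+\frac{ff^\top}{\|f\|^2}.$$

For every $\nu$ and every $a\in\mathcal A_{\mathcal C}(\nu)$, the vector $(a_jy_j)_j$ is orthogonal to $U$. Hence the candidate, $\theta$ and $\theta'$ are determined by $(I-\Pi_U)X$. Condition on this matrix and on $X\theta$, which together determine $1_{\mathcal C}$ and $h_i$. Because $\theta'\perp\theta$, the noise in $\Pi_UX\theta'$ is independent of $X\theta$.

Let $M$ be the matrix with rows $\mu_j$. Conditionally, $h_i'$ is Gaussian with variance at most $\|r\|^2\|\theta'\|^2\le2\|\theta'\|^2$ and mean

$$\langle\Pi_Ur,M\theta'\rangle+\langle r,(I-\Pi_U)X\theta'\rangle.\tag{9}$$

The positive part of the centered Gaussian has expectation at most $\|\theta'\|$. The first term in (9) is at most $6\rho\|\theta'\|$, because

$$\|\Pi_Ur\|_1\le\|\Pi_Vr\|_1+\frac{|\langle r,f\rangle|\,\|f\|_1}{\|f\|^2}\le2+\frac{2\cdot2\ell}{\ell}=6.$$

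It remains to show that the second term in (9) is nonpositive when $1_{\mathcal C}=1$.

Let $\xi=X\theta'$. Since $P\theta'=\theta'$, the vector $\xi$ is constant on each class within $E$. By (6) and (7), its value on the positive class exceeds its value on the negative class by $\gamma''\ge0$. So $(I-\Pi_V)\xi$ has coordinates $\gamma''(y_j-\bar y)/2$ on $E$ and zero elsewhere. The identity $\sum_ja_jy_j\xi_j=\langle g,\theta'\rangle=0$ then gives

$$\langle f,\xi\rangle=-\frac{\gamma''}2S,\qquad S:=\sum_{j\in E}a_j(1-y_j\bar y)\ge0.$$

Therefore

$$\langle r,(I-\Pi_U)\xi\rangle=-\frac{\gamma''}2\Big[1-y_i\bar y+\frac{S\langle r,f\rangle}{\|f\|^2}\Big].\tag{10}$$

If $y_i\Delta\ge0$, the bracket is nonnegative. If $y_i\Delta<0$, then

$$\sum_{j\in E}a_j=\sum_{j\in E}a_j(1-y_iy_j)+|\Delta|\le k(1-y_i\bar y)+|\Delta|.$$

Hence $S=\sum_{j\in E}a_j+\bar y\Delta\le(k+|\Delta|)(1-y_i\bar y)$. Using $\langle r,f\rangle\ge-|\Delta|/k$ and $|\Delta|\le\ell$, we obtain

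$$-\frac{S\langle r,f\rangle}{\|f\|^2}\le(1-y_i\bar y)\,\frac{k|\Delta|+\Delta^2}{k\ell+\Delta^2}\le1-y_i\bar y.$$

The bracket in (10) is again nonnegative. ∎

**Lemma 5** (Density). *Let $u^{(i)}=e_i-(a_i/\nu)\mathbf 1_{I_{y_i}}$, where $a_i\in\{0,1\}$ is prescribed by the cell. Then $\Pr(1_{\mathcal C}=1,\ h_i=0)=0$, and*

$$F_\varepsilon:=\frac1\varepsilon\mathbb E\big[1_{\mathcal C}1_{\{|h_i|\le\varepsilon\}}\|\theta'\|\big]\ \le\ \bar F:=\mathbb E\big[1_{\mathcal C}\|\theta'\|\,|\langle u^{(i)},G\theta\rangle|\big].$$

*If $\bar F<\infty$, then*

$$\lim_{\varepsilon\downarrow0}F_\varepsilon=\begin{cases}-\mathbb E\big[1_{\mathcal C}\|\theta'\|\langle u^{(i)},G\theta\rangle\big],&i\in L,\\[3pt]\mathbb E\big[1_{\mathcal C}\|\theta'\|\langle G_i,\theta\rangle\big]=\mathbb E\big[1_{\mathcal C}\|\theta'\|H(t_i)\big],&i\in R.\end{cases}$$

*Proof.* Write $u=u^{(i)}$ and $Z=Z^\circ+uv^\top$, where $v=Z^\top u/\|u\|^2$. The vector $v$ is Gaussian with covariance $I_d/\|u\|^2$, and it is independent of $Z^\circ$. Every $a\in\mathcal A_{\mathcal C}(\nu)$ is orthogonal to $u$, and $u$ is constant on each class within $E$. Thus the candidate at $\nu$, the vector $\theta$ and the projection $P$ depend only on $Z^\circ$.

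Condition on $Z^\circ$ and on the component of $v$ orthogonal to $\theta$. The remaining randomness is

$$\zeta=\langle u,G\theta\rangle/\|u\|\sim N(0,1).$$

Changing $\zeta$ changes $g'$ only by a multiple of $\theta$, so it leaves $\theta'$ fixed. It also leaves $h_j$ fixed for $j\ne i$, because point $j$ is translated together with the elbow points of its class. Finally, $h_i=(\zeta-t)/\|u\|$ for a number $t$ fixed by the conditioning.

Let $i\in L$. The event (8) is the intersection of a conditionally fixed event with $\{\zeta\le t\}$. For every $s\le t$,

$$\varphi(s)=\mathbb E[-\zeta1_{\{\zeta\le s\}}]\le\mathbb E[|\zeta|1_{\{\zeta\le t\}}].$$

Hence $\varepsilon^{-1}\Pr(t-\varepsilon\|u\|\le\zeta\le t)$ is at most $\|u\|\,\mathbb E[|\zeta|1_{\{\zeta\le t\}}]$, and it converges to $\|u\|\,\mathbb E[-\zeta1_{\{\zeta\le t\}}]$. Dominated convergence gives the claims.

The case $i\in R$ is symmetric, with $u=e_i$ and $t=t_i$. There the conditional limit is $\varphi(t_i)=H(t_i)\Pr(\zeta\ge t_i)$. ∎

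*Proof of Proposition 1.* By Lemma 3, every backward move occurs at a non-integer $\nu$. At such a value, each class has a point that stays in $E$ in a neighborhood. So $h_i$ is continuous there, and it vanishes for the moving point.

By Lemma 5 applied at rational $\nu$, the affine function $\gamma h_i$ is almost surely not identically zero on a piece with $i\notin E$. Thus $h_i$ rises to zero before a move $L\to E$, and rises from zero after a move $E\to R$. Kac's (1943) counting argument gives

$$B\le\liminf_{\varepsilon\downarrow0}\ \frac1\varepsilon\sum_{\mathcal C}\sum_{i\notin E}\int_0^{n_0}1_{\mathcal C}1_{\{|h_i|\le\varepsilon\}}(h_i')_+\,d\nu.$$

Apply Fatou's lemma, Lemma 4 and Lemma 5. The limit may be taken inside the integral because $\int\bar F\,d\nu<\infty$. Indeed, $\theta$ turns by at most $\pi$ in one cell, and $\|u^{(i)}\|\le1+\sqrt n$ when $1_{\mathcal C}=1$. We obtain

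$$\mathbb EB\le(1+6\rho)\,\mathbb E\int_J\|\theta'\|\Big[\sum_{i\in R}\langle G_i,\theta\rangle-\sum_{i\in L}\langle u^{(i)},G\theta\rangle\Big]d\nu.$$

Let $\omega_i=|L\cap I_{y_i}|/\nu\in[0,1]$. Since $\sum_i(\omega_i-1_{\{i\in L\}})a_i=0$, the bracket equals, for every $\kappa$,

$$\sum_{i\in R}(1+\omega_i)\langle G_i,\theta\rangle+\sum_{i\in L\cup E}(\omega_i-1_{\{i\in L\}})\big(\langle G_i,\theta\rangle-\kappa a_i\big).$$

For a fixed cell and $\nu$, the $\omega_i$ are deterministic. By Lemma 5, we can therefore replace $\langle G_i,\theta\rangle$ by $H(t_i)$ in the first sum without changing the expectation. With the minimizing $\kappa$, the resulting expression is at most $Q$. Lemma 3 completes the proof. ∎

### B.3 Proof of Proposition 2

Here and in Section B.4, rotate coordinates so that all centers lie in the first $\min(n,d)$ coordinates. Split $G=[G^{(1)},G^{(2)}]$ accordingly, and put

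$$\bar s=\|G^{(2)}\|,\qquad s=\lambda_{\min}(G^{(2)}G^{(2)\top})^{1/2}.$$

Both are zero if $G^{(2)}$ is empty. Note that $\gamma\ge\|G^{(2)\top}a\|\ge s\|a\|$.

Each linear piece of $g$ subtends an angle of at most $\pi$, so $T\le\pi e^{4m\Lambda}$. For $\nu\le1$ we have $A_\nu=\nu A_1$, so this range contributes nothing to $T$.

Let $D=\max_{i,j}\|x_i-x_j\|$. Convexity and (6) show that $\gamma'$ is nondecreasing, with $\gamma/n\le\gamma'\le D$, and that $\gamma\le nD$. By (7), on each piece,

$$\|\theta'\|=\sqrt{\gamma''/\gamma}\le\frac12\Big(\frac{\gamma''}{\gamma'}+\frac{\gamma'}{\gamma}\Big).$$

Integrating gives, for every $\varepsilon>0$,

$$\int_{\{\gamma\ge\varepsilon\}}\|\theta'\|\,d\nu\le\log\Big(1+\frac{nD}\varepsilon\Big).\tag{11}$$

Gaussian concentration also gives $(\mathbb ED^3)^{1/3}\lesssim\rho+\sqrt d+\sqrt{\log n}$.

**Case $d\ge128n$.** By Lemma 1, $s\ge\sqrt d/2$ except with probability $e^{-d/32}\le e^{-4n}$. For $\nu\ge1$ we have $\|a\|\ge2/\sqrt n$, so on this event $\gamma\ge\sqrt{d/n}$. Apply (11) with $\varepsilon=\sqrt{d/n}$, followed by Jensen's inequality. The exceptional event contributes at most $\pi$ to $\mathbb ET$, since $m\Lambda=n$.

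**Case $d<128n$.** We must also control the turning when $\gamma$ is small. If $\theta'\ne0$, then $\operatorname{rank}P\ge2$. For a fixed non-integer $\nu>1$ and $\varepsilon\le1$, we claim that

$$\Pr(0<\gamma\le\varepsilon,\ \operatorname{rank}P\ge2)\lesssim n^2\varepsilon^{7/4}.\tag{12}$$

Let $\xi=n^{-1/2}\sum_iG_i\sim N(0,I_d)$. Condition on the vectors $z_i-\xi/\sqrt n$, which are independent of $\xi$. The set $Z^\top A_\nu$ is then a fixed polytope translated by $2\nu\xi/\sqrt n$. Thus

$$g=\frac{2\nu}{\sqrt n}\big(\xi-\operatorname{proj}_{\mathcal K}\xi\big)$$

for a fixed convex polytope $\mathcal K$. By (6), the map $\xi\mapsto\xi-\operatorname{proj}_{\mathcal K}\xi$ has linear part $P$ within each cell.

Put $\eta=\varepsilon\sqrt n$ and $\beta=\sqrt d+\varepsilon^{-1/8}$. Let $\mathcal S$ be the set of $\xi$ with $\|\xi\|\le\beta$ for which the event in (12) holds. Consider the map

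$$\xi\longmapsto\xi+\frac{\xi-\operatorname{proj}_{\mathcal K}\xi}{\eta\beta}.$$

It is strongly monotone and hence injective. Almost everywhere on $\mathcal S$, its Jacobian determinant is at least $(\eta\beta)^{-2}$. It moves points of $\mathcal S$ by at most $1/\beta$, so it lowers their Gaussian density by a factor of at most $e^{3/2}$. The image has Gaussian measure at most one, which gives

$$\Pr(\xi\in\mathcal S)\le e^{3/2}\eta^2\beta^2\lesssim n^2\varepsilon^{7/4}.$$

Also, $\Pr(\|\xi\|>\beta)\le\exp(-\varepsilon^{-1/4}/2)\lesssim\varepsilon^{7/4}$. This proves (12).

Summing (12) over dyadic scales gives

$$\mathbb E\big[\gamma^{-3/2}1_{\{0<\gamma\le\varepsilon,\ \theta'\ne0\}}\big]\lesssim n^2\varepsilon^{1/4}.$$

Since $\|\theta'\|\le D/\gamma$, Hölder's inequality yields

$$\mathbb E\int_{\{0<\gamma\le\varepsilon\}}\|\theta'\|\,d\nu\lesssim n\,(\mathbb ED^3)^{1/3}(n^2\varepsilon^{1/4})^{2/3}\lesssim(1+\rho)n^3\varepsilon^{1/6}.$$

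Choose $\varepsilon=(n(1+\rho))^{-18}$, and combine this with (11) and Jensen's inequality. ∎

### B.4 Proof of Proposition 3

**A bound valid in every dimension.** Take $\kappa=s^2/\gamma$, and let $\theta^{(1)}$ be the first block of $\theta$. The second block is $G^{(2)\top}a/\gamma$, so

$$v:=G\theta-\kappa a=G^{(1)}\theta^{(1)}+\frac1\gamma\big(G^{(2)}G^{(2)\top}-s^2I\big)a.$$

For $u\in[s,\bar s]$ we have $0\le u^2-s^2\le2(\bar s-s)u$. The last term therefore has norm at most $2(\bar s-s)\|G^{(2)\top}a\|/\gamma\le2(\bar s-s)$. Hence

$$\|v\|\le\Gamma:=\|G^{(1)}\|+2(\bar s-s).$$

By Lemma 1, $\Pr(\Gamma>6\sqrt n+5t)\le3e^{-t^2/2}$.

For $i\in R$ we have $t_i\le\langle G_i,\theta\rangle=v_i$, and so $H(t_i)\le1+|v_i|$. Thus $Q^*\le2n+2\sqrt n\,\Gamma$. This proves the moment bound. When $m=n$, taking $t^2=24n$ also proves the probability bound.

**The case $m=n_0+d<n$.** Let $K=C_1m\Lambda$ for a sufficiently large absolute constant $C_1$. At every point of the path, the halfspace $\{z:\langle z,\theta\rangle\le\langle\bar z_c,\theta\rangle\}$ contains at most $m$ points of class $c$. Indeed, at most $n_0$ lie in its interior by (4), and at most $d$ lie on its boundary. Applying Lemma 2 to both classes shows that, except with probability $\frac12e^{-10m\Lambda}$,

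$$\sum_{i=1}^n\Phi(t_i)\le2K\quad\text{along the whole path}.\tag{13}$$

Next, apply Lemma 1 to every set of $K'=\min(n,\lceil4K\rceil)$ rows of $G$. Since $K'\ge m$, there are at most $e^{K'\Lambda}$ such sets. Take $t^2=24K'\Lambda$ and use Cauchy–Schwarz. Except with probability $\frac12e^{-10m\Lambda}$, every unit vector $\theta$ and every set $S$ with $|S|\le4K$ satisfy

$$\sum_{i\in S}|\langle G_i,\theta\rangle|\le\sqrt{K'}\big(\sqrt{K'}+\sqrt d+t\big)\lesssim m\Lambda^{3/2}.\tag{14}$$

Assume (13) and (14). With $\kappa=0$, the second sum in $Q$ is $O(m\Lambda^{3/2})$ by (5) and (14). We split the first sum into three ranges.

1. By (13), at most $4K$ points of $R$ have $t_i>0$. For these points, $H(t_i)\le1+\langle G_i,\theta\rangle$, so they contribute $O(m\Lambda^{3/2})$ by (14).
2. If $-\sqrt{2\Lambda}\le t_i\le0$, then $H(t_i)\le2\varphi(t_i)\le2(1+\sqrt{2\Lambda})\Phi(t_i)$. These points contribute $O(K\sqrt\Lambda)$ by (13).
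3. If $t_i<-\sqrt{2\Lambda}$, then $H(t_i)\le e^{-\Lambda}\le m/n$. These points contribute at most $m$.

Altogether, $Q^*\lesssim m\Lambda^{3/2}$. ∎

## Appendix C Proofs for Section 5

*Proof of Theorem 2.* Take $\Sigma=\operatorname{diag}(\delta^2,\delta^4,\dots,\delta^{2d})$. Write $x_i=\Sigma^{1/2}\tilde x_i$ with $\tilde x_i$ standard Gaussian, and put $v=\Sigma^{1/2}w$. Since the classes are balanced and $\sum_iy_ix_i\ne0$ almost surely, the SVM solution is nonzero. We will let $\delta\to0$ with $n$ fixed.

**The limiting problems.** Omit one point $i$. For $n/8\le j\le d$, let $\mathrm{LP}_j$ be the problem of minimizing the unregularized hinge loss of the other points, using only their first $j$ coordinates and an intercept. In this step, $\tilde X$ denotes the resulting $(n-1)\times j$ matrix and $\tilde x_l$ its rows.

With probability $1-o(1)$, uniformly in $j$, the following three properties hold:

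$$\|\tilde X\|\le2\sqrt n,\qquad\Big\|\sum_{l\ne i}y_l\tilde x_l\Big\|\ge\frac n3,\qquad\text{the points are not strictly separable}.\tag{15}$$

The first two follow from Gaussian concentration. For the third, at most $2\sum_{k\le j}\binom{n-2}k\le2^{1+0.82n}$ labelings are separable (Cover, 1965). By exchangeability, all $\binom{n-1}{n/2}$ labelings with the given class sizes are equally likely to be separable. Call the event (15) $\mathcal G_j$.

On $\mathcal G_j$, the optimal value of $\mathrm{LP}_j$ is positive. A dual solution $a$ is therefore nonzero, and it satisfies $\sum_la_ly_l(\tilde x_l,1)=0$. Almost surely, it has at least $j+1$ fractional coordinates. To see this, suppose it has at most $j$. If no coordinate equals one, then at most $j$ of the vectors $(\tilde x_l,1)$ are linearly dependent. Otherwise, $\sum_{l:a_l=1}y_l\tilde x_l$ lies in a proper affine subspace determined by the fractional points. Both are null events for each of the finitely many choices of index sets.

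By complementary slackness, $j+1$ fixed points lie on the margins of every primal solution. Hence the solution $(v^{(j)},b^{(j)})$ is unique.

Now use $(1-u)_+\le(1-u/2)^2$, and test $b=0$ with a vector of length $1/6$ in the direction of $\sum_{l\ne i}y_l\tilde x_l$. This shows that the optimal value is at most $n-n/36$. On the other hand, every $(v,b)$ has loss at least $n-2-2n\|v\|$. So $\|v^{(j)}\|\ge1/100$ for large $n$.

Let $\hat v=v^{(j)}/\|v^{(j)}\|$ and $\tau_\pm=(\pm1-b^{(j)})/\|v^{(j)}\|$. For some class $c$, at least $j/2$ points satisfy $\langle\tilde x_l,\hat v\rangle=\tau_c$, so (15) gives $|\tau_c|\le8$. Since $|\tau_+-\tau_-|\le200$, both thresholds are bounded by $208$ in absolute value.

**One more coordinate changes the side of the margin.** Suppose that also $j-1\ge n/8$. The event $\mathcal G_j$ is invariant under rotations of the first $j$ coordinates, so given $\mathcal G_j$, the vector $\hat v$ is uniform on the sphere. With probability bounded below by an absolute constant, $\mathcal G_{j-1}$ and $\mathcal G_j$ therefore both hold, and

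$$\frac1{2\sqrt j}\le|\hat v_j|\le\frac12.$$

Condition on the other points, assuming this event. For the omitted point, write

$$\langle\tilde x_i,\hat v\rangle=W+\hat v_j\tilde x_{ij},\qquad W\sim N(0,1-\hat v_j^2).$$

Its first $j-1$ coordinates determine $W$ and its side of the margin of $\mathrm{LP}_{j-1}$. With probability $\Omega(|\hat v_j|)$, they satisfy $|W-\tau_{y_i}|\le|\hat v_j|$. Given any such coordinates, the point falls on each side of the margin of $\mathrm{LP}_j$ with probability at least $\Phi(-1)$. Thus, with probability $\Omega(n^{-1/2})$, point $i$ lies strictly on opposite sides of the two margins.

**Passing to the SVM path.** Let $\lambda\in[\delta^{2j+1},2\delta^{2j+1}]$. The penalty on $v_k$ is $\lambda\delta^{-2k}v_k^2/2$. As $\delta\to0$, its coefficient tends to zero for $k\le j$ and to infinity for $k>j$. The leave-one-out SVM has objective value at most $n$, so its coordinates beyond $j$ tend to zero.

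On $\mathcal G_j$, the convex objective of $\mathrm{LP}_j$ has a unique minimizer, and hence bounded sublevel sets. Comparison with that minimizer shows that the remaining coordinates and the intercept converge to $(v^{(j)},b^{(j)})$, uniformly over this range of $\lambda$.

If a leave-one-out solution gives point $i$ a margin greater than one, it also solves the full problem, and $a_i=0$. Conversely, if $a_i=0$, the full solution also solves the leave-one-out problem and gives point $i$ a margin of at least one. So, on the event of the previous step and for all small enough $\delta$, point $i$ belongs to $R$ throughout exactly one of the two ranges indexed by $j-1$ and $j$, and is outside $R$ throughout the other. It must therefore make a move between these ranges.

Summing over the $n$ points and the $\Omega(n)$ values of $j$, Fatou's lemma gives

$$\liminf_{\delta\to0}\mathbb EN\gtrsim n\cdot n\cdot n^{-1/2}=n^{3/2}.$$

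Any sufficiently small $\delta>0$ proves the theorem. ∎
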